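# Error bounds: Exactness of the uniform subdifferential estimate

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J52, 49J53, 46B20, 14P10.

*Key words and phrases.* Error bounds, Uniform subdifferential, Slope, Asymptotic convexity, Super-regularity.

**Abstract**

The uniform strict subdifferential slope of Fabian, Henrion, Kruger and Outrata bounds the error bound modulus from above. We determine the solution sets for which the two always agree. Consider the lower semicontinuous functions on a Banach space that have a prescribed zero sublevel set, vanish at a given boundary point of it, and are nonnegative or uniformly continuous near that point. If the set is asymptotically convex there, the slope equals the modulus for all these functions. Otherwise the ratio of slope to modulus is unbounded, even over the Lipschitz ones. For semialgebraic subsets of $\mathbb R^n$, the dividing condition is super-regularity.

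## 1 Introduction

The theory of error bounds, which goes back to Hoffman [11], compares the residual of an inequality with the distance to its solutions. Let $f$ be a lower semicontinuous function on a Banach space with $f(\bar x)=0$. Put $S=[f\le 0]$ and $d(x)=d(x,S)$. The best local constant in this comparison is the *error bound modulus*

$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ x\notin S}\frac{f(x)}{d(x)},$$

and $f$ has the *error bound property* at $\bar x$ when the modulus is positive.

In the primal space, the modulus is described exactly by nonlocal slopes [10, 13]. The dual theory is less complete. In Asplund spaces, Fréchet subgradients at points outside $S$ give a lower estimate, the *strict outer subdifferential slope* [3, 10, 12]. It is exact for convex functions and, by Li, Meng and Yang [16], for lower-$C^1$ functions on $\mathbb R^n$. However, it can vanish for a Lipschitz function of one variable that has an error bound [10, Example 3.3]. The upper estimate obtained in [16] for regular Lipschitz functions can be strict even in the convex case. In the general scheme of Cuong and Kruger [8], the dual necessary conditions assume convexity.

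Fabian, Henrion, Kruger and Outrata [10] introduced a dual upper estimate that needs no regularity, the *uniform strict subdifferential slope* $\overline{|\partial f|}^{\diamond}(\bar x)$. It uses approximate subgradients whose defining inequality holds on a ball reaching $S$. They proved the equality

$$\operatorname{Er}f(\bar x)=\overline{|\partial f|}^{\diamond}(\bar x)\tag{1}$$

for convex $f$, and under a uniformity condition on the Fréchet subgradients of $f$ [10, Theorem 6.1, Proposition 4.8]. A correction posted by the authors restricts the second result to Asplund spaces.

Both assumptions concern the function. We ask instead: *for which sets $S$ does (1) hold no matter which function defines $S$?* We have not found this question in the literature.

Call $f$ *admissible* if it is lower semicontinuous, $f(\bar x)=0$, and $f$ is nonnegative or uniformly continuous on some neighborhood of $\bar x$. Passing to $f_+=\max(f,0)$ makes any lower semicontinuous function vanishing at $\bar x$ admissible, and changes neither $S$ nor the modulus.

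Our main result, Theorem 3.1, is a dichotomy valid in every Banach space. Suppose that the convex hulls of finite sets $A\subset S$ lie within $o(\operatorname{diam}A)$ of $S$ as $A$ shrinks to $\bar x$. Then (1) holds for every admissible $f$ defining $S$. For any other closed set, there are Lipschitz defining functions with modulus $1$ and arbitrarily large slope. Thus the regularity of the function required in the exact dual formulas above can be replaced, for (1), by one condition on the solution set, and this condition is necessary.

Section 2 relates uniform subgradients to error bounds for the local convex hulls of $S$. The dichotomy is proved in Section 3. Section 4 shows that the slope is finite for all Lipschitz functions at boundary points exactly in Asplund spaces. It also shows that midpoints suffice to test our condition exactly in spaces of nontrivial type. Section 5 treats $\mathbb R^n$ and semialgebraic sets.

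Throughout, $X$ is a real Banach space, $B_\rho(x)$ is a closed ball, and $\operatorname{co}$ denotes the convex hull. We set $\inf\emptyset=\infty$, and $t/0=\infty$ for $t>0$. Results of [10] are numbered as in the preprint version.

## 2 Uniform Subgradients and Convexified Error Bounds

In this section $f:X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, $f(\bar x)=0$ and $S=[f\le0]$.

For $\varepsilon,\alpha\ge0$ and $f(x)<\infty$, the *uniform $(\varepsilon,\alpha)$-subdifferential* [10] is

$$\partial^\diamond_{\varepsilon,\alpha}f(x)=\Big\{x^*\in X^*:\ \sup_{\beta>\alpha}\ \inf_{0<\|u-x\|\le\beta}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\}.$$

Each of its elements satisfies

$$f(u)\ge f(x)+\langle x^*,u-x\rangle-\varepsilon\|u-x\|\tag{2}$$

on $B_\alpha(x)$. Conversely, if (2) holds on $B_\beta(x)$ for some $\beta>\alpha$, then $x^*\in\partial^\diamond_{\varepsilon,\alpha}f(x)$. For $R\ge1$ put

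$$\overline{|\partial f|}^\diamond_R(\bar x)=\liminf_{x\to\bar x,\ f(x)\downarrow0,\ \varepsilon\downarrow0}\ \inf\{\|x^*\|:\ x^*\in\partial^\diamond_{\varepsilon,Rd(x)}f(x)\},$$

where $f(x)\downarrow0$ includes the requirement $f(x)>0$. This constant is nondecreasing in $R$. Its value at $R=1$ is the slope $\overline{|\partial f|}^\diamond(\bar x)$ of [10].

**Lemma 2.1.** *(i). If $x\notin S$ and $x^*\in\partial^\diamond_{\varepsilon,d(x)}f(x)$, then $f(x)\le(\|x^*\|+\varepsilon)d(x)$. Hence $\operatorname{Er}f(\bar x)\le\overline{|\partial f|}^\diamond(\bar x)$.*

*(ii). If $f$ is admissible, then $\overline{|\partial f|}^\diamond(\bar x)=\overline{|\partial f_+|}^\diamond(\bar x)$.*

*Proof.* (i) This is the estimate from [10]. Let $\varepsilon'>\varepsilon$. For all $\beta>d(x)$ close to $d(x)$, inequality (2) holds on $B_\beta(x)$ with $\varepsilon'$ in place of $\varepsilon$. The ball meets $S$, so $f(x)\le(\|x^*\|+\varepsilon')\beta$. Let $\beta\downarrow d(x)$ and $\varepsilon'\downarrow\varepsilon$.

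(ii) Only the uniformly continuous case needs proof. Fix $x\notin S$ near $\bar x$. The function $f_+-f$ vanishes on the open ball of radius $d(x)$ about $x$. By uniform continuity, its supremum over $B_\beta(x)$ tends to $0$ as $\beta\downarrow d(x)$. On $B_\beta(x)$, the difference quotients of $f$ and $f_+$ at $x$ differ by at most this supremum divided by $d(x)$. Hence $\partial^\diamond_{\varepsilon,d(x)}f(x)=\partial^\diamond_{\varepsilon,d(x)}f_+(x)$. $\square$

Uniform subgradients will be obtained from affine minorants.

**Lemma 2.2.** *Let $x\notin S$, $r=d(x)$, $R\ge1$ and $0<\varepsilon\le1/2$. Let $\ell$ be an affine function with linear part $x^*\in X^*$ such that*

$$\ell\le f\ \text{ on }B_{3Rr}(x),\qquad f(x)-\ell(x)\le\varepsilon^2r.$$

*Then there is $y\in B_{r/2}(x)$ with $0<f(y)\le f(x)+\|x^*\|r$ and $x^*\in\partial^\diamond_{\varepsilon,Rd(y)}f(y)$.*

*Proof.* Apply Ekeland's principle to $g=f-\ell\ge0$ on $B_{3Rr}(x)$. It gives $y\in B_{\varepsilon r}(x)$ with $g(y)\le g(x)$ and $g(u)\ge g(y)-\varepsilon\|u-y\|$ for all $u\in B_{3Rr}(x)$. The first inequality gives the upper bound for $f(y)$. Since $r/2\le d(y)\le3r/2$, we have $f(y)>0$ and $2Rr>Rd(y)$. The second inequality holds on $B_{2Rr}(y)\subset B_{3Rr}(x)$, which gives the inclusion. $\square$

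We now introduce a primal counterpart of the slopes. For $R>1$ and $x\notin S$ let

$$d_R(x)=d\big(x,\operatorname{co}(S\cap B_{Rd(x)}(x))\big),\qquad \operatorname{Er}_Rf(\bar x)=\liminf_{x\to\bar x,\ x\notin S}\frac{f(x)}{d_R(x)}.$$

We have $d_R\le d$, and $d_R$ is nonincreasing in $R$. Therefore the *convexified modulus*

$$\operatorname{Er}^{\rm co}f(\bar x)=\lim_{R\to\infty}\operatorname{Er}_Rf(\bar x)$$

exists and is at least $\operatorname{Er}f(\bar x)$.

**Theorem 2.1.** *Let $f\ge0$.*

*(i). If $\operatorname{Er}f(\bar x)=0$, then $\overline{|\partial f|}^\diamond_R(\bar x)=0$ for every $R\ge1$.*

*(ii). If $\operatorname{Er}f(\bar x)>0$, then $\operatorname{Er}_Rf(\bar x)\le\overline{|\partial f|}^\diamond_R(\bar x)\le\operatorname{Er}^{\rm co}f(\bar x)$ for every $R>1$. In particular,*

$$\lim_{R\to\infty}\overline{|\partial f|}^\diamond_R(\bar x)=\operatorname{Er}^{\rm co}f(\bar x).$$

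*Proof.* (i) There are points $x_k\to\bar x$ outside $S$ with $f(x_k)=\varepsilon_k^2d(x_k)$ and $\varepsilon_k\downarrow0$. Apply Lemma 2.2 with $\ell=0$.

(ii) Let $x_k\to\bar x$, $f(x_k)\downarrow0$, $\varepsilon_k\downarrow0$ and $x_k^*\in\partial^\diamond_{\varepsilon_k,Rd(x_k)}f(x_k)$. By (2),

$$f(x_k)-\varepsilon_kRd(x_k)\le\langle x_k^*,x_k-p\rangle$$

for all $p\in S\cap B_{Rd(x_k)}(x_k)$, and hence for all $p$ in the convex hull of this set. The error bound gives $d(x_k)=O(f(x_k))$. Thus $(1-o(1))f(x_k)\le\|x_k^*\|d_R(x_k)$, which proves the first inequality.

For the second, we may assume that $c=\operatorname{Er}^{\rm co}f(\bar x)$ is finite. Fix $0<\eta<\min(c,1/8)$. Choose $Q>1$ such that

$$f(u)\ge(c-\eta)d_Q(u)\quad\text{for all }u\notin S\text{ near }\bar x,\tag{3}$$

and put $P=3R+Q(3R+1)$. Since $\operatorname{Er}_Pf(\bar x)\le c$, there are points $x\notin S$ arbitrarily close to $\bar x$ with $f(x)\le(c+\eta)d_P(x)$. Take one so close that (3) applies on $B_{3Rr}(x)$, where $r=d(x)$.

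Put $C=\operatorname{co}(S\cap B_{Pr}(x))$. The function $(c-\eta)d(\cdot,C)$ is convex and $c$-Lipschitz. It therefore has an affine minorant $\ell$ that agrees with it at $x$ and whose linear part $x^*$ satisfies $\|x^*\|\le c$.

Let $u\in B_{3Rr}(x)$. If $u\in S$, then $u\in C$, so $\ell(u)\le0=f(u)$. If $u\notin S$, then $d(u)\le(3R+1)r$, so $B_{Qd(u)}(u)\subset B_{Pr}(x)$. This gives $d(u,C)\le d_Q(u)$, and $\ell(u)\le f(u)$ follows from (3). Moreover,

$$f(x)-\ell(x)\le2\eta d_P(x)\le2\eta r.$$

Lemma 2.2 with $\varepsilon=\sqrt{2\eta}$ gives $y\in B_{r/2}(x)$ with $0<f(y)\le3cr$ and $x^*\in\partial^\diamond_{\varepsilon,Rd(y)}f(y)$. As $\eta$ and $\|x-\bar x\|$ are arbitrarily small, $\overline{|\partial f|}^\diamond_R(\bar x)\le c$. $\square$

Applying the theorem to $f_+$ and using Lemma 2.1 gives the following.

**Corollary 2.1.** *An admissible $f$ has the error bound property at $\bar x$ if and only if $\overline{|\partial f|}^\diamond(\bar x)>0$. In that case*

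$$\operatorname{Er}f(\bar x)\le\overline{|\partial f|}^\diamond(\bar x)\le\operatorname{Er}^{\rm co}f(\bar x).$$

**Remark 2.1.** Positivity of the slope is listed in [10] as the necessary criterion NC2. Its sufficiency for admissible functions is essentially a dual restatement of the primal characterization in [10, 13]. The new information in Theorem 2.1 is the value of the slopes when they are positive.

Neither inequality in Corollary 2.1 is an equality in general. Our first example is a Lipschitz variant of [10, Example 2.3].

**Example 2.1.** On the Euclidean plane let $f(x)=\min\{bx_1,bx_2,x_1+x_2\}$ with $b>2$. Then $S$ is the complement of the open positive quadrant. On the quadrant $d(x)=\min(x_1,x_2)$, so $f\ge2d$ there and $\operatorname{Er}f(0)=2$.

By (2), an element of $\partial^\diamond_{\varepsilon,d(x)}f(x)$ lies within $\varepsilon$ of the gradient of each piece active at $x$. For small $\varepsilon$, Lemma 2.1 (i) excludes the piece $x_1+x_2$. On the other hand, $(0,b)\in\partial^\diamond_{0,d(x)}f(x)$ at $x=(t,t^2)$ for small $t>0$. Hence $\overline{|\partial f|}^\diamond(0)=b$.

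**Example 2.2.** Let $S=\{0\}\cup\{2^{-k}:k\in\mathbb N\}\subset\mathbb R$ and $x_k=\frac54\,2^{-k}$. Put $f=0$ on $S$, $f(x_k)=d(x_k)$, and $f=\infty$ elsewhere. Then $1\in\partial^\diamond_{0,d(x_k)}f(x_k)$ and $d_3(x_k)=0$. Thus $\operatorname{Er}f(0)=\overline{|\partial f|}^\diamond(0)=1$, whereas $\operatorname{Er}^{\rm co}f(0)=\infty$.

Admissibility cannot be dropped, even when $S$ is a half-plane.

**Example 2.3.** On the Euclidean plane let $f(x)=x_2^2+|x_1-x_2|$ if $x_2>0$, and $f(x)=-|x_1|$ otherwise. This function is lower semicontinuous, and the points $(t,t)$ show that $\operatorname{Er}f(0)=0$.

Let $x_2>0$ and $x^*\in\partial^\diamond_{\varepsilon,d(x)}f(x)$. If $x_1\ne x_2$, apply (2) to a small horizontal step towards the diagonal. If $x_1=x_2$, apply it to $u=(x_1,0)$. In both cases $\|x^*\|+\varepsilon\ge1$, so $\overline{|\partial f|}^\diamond(0)\ge1$.

## 3 Exactness: A Necessary and Sufficient Condition

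In this section $S\subset X$ is a closed set, $\bar x\in\operatorname{bd}S$ and $d=d(\cdot,S)$.

**Definition 3.1.** The set $S$ is *asymptotically convex* at $\bar x$ if it satisfies the following condition.

**AC.** For every $\varepsilon>0$ there is $\delta>0$ such that $d(z)\le\varepsilon\operatorname{diam}A$ whenever $A\subset S\cap B_\delta(\bar x)$ is finite and $z\in\operatorname{co}A$.

This is a local form, with vanishing constant, of Michael's paraconvexity [17]. The convexity defect function of [1] measures a similar quantity.

**Theorem 3.1.** *(i). If $S$ is asymptotically convex at $\bar x$, then (1) holds for every admissible $f$ with $[f\le0]=S$.*

*(ii). If $S$ is not asymptotically convex at $\bar x$ and $0<a<b\le\infty$, then there is a uniformly continuous $f:X\to[0,\infty)$ with $[f\le0]=S$ such that*

$$\operatorname{Er}f(\bar x)=a,\qquad\overline{|\partial f|}^\diamond(\bar x)\ge b.$$

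*When $b<\infty$, the function can be chosen $b$-Lipschitz.*

*Proof.* (i) Fix $R>1$ and $\varepsilon>0$. For $x\notin S$ close to $\bar x$ and $z\in\operatorname{co}(S\cap B_{Rd(x)}(x))$, condition AC gives

$$d(x)\le\|x-z\|+d(z)\le\|x-z\|+2\varepsilon Rd(x).$$

Hence $d_R(x)/d(x)\to1$ as $x\to\bar x$ outside $S$. It follows that $\operatorname{Er}^{\rm co}f(\bar x)=\operatorname{Er}f(\bar x)$. Corollary 2.1 now gives (1), whether or not the modulus is zero.

(ii) We build a function with steep sides and with shallow valleys along simplices that violate AC. The bottom of each valley is concave enough to exclude uniform subgradients, whatever the dimension of the simplex.

*Step 1: construction.* There are $\theta\in(0,1)$ and a family $\mathcal A$ of finite subsets of $S$, with members in every neighborhood of $\bar x$, such that

$$\max_{z\in\operatorname{co}A}d(z)\ge\theta\operatorname{diam}A>0\qquad(A\in\mathcal A).$$

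Let $A=\{p_1,\dots,p_m\}\in\mathcal A$. For $\lambda$ in the unit simplex of $\mathbb R^m$, whose vertices are $e_1,\dots,e_m$, write $|\lambda|^2=\sum_i\lambda_i^2$ and put

$$z_A(\lambda)=\sum_i\lambda_ip_i,\qquad c_A=a\max_\lambda\frac{d(z_A(\lambda))}{2-|\lambda|^2},\qquad\psi_A(\lambda)=c_A(2-|\lambda|^2).$$

Then $\psi_A(\lambda)\ge a\,d(z_A(\lambda))$, with equality for some $\lambda$. Also

$$\psi_A(\lambda)\ge c_A\ge\tfrac12a\theta\operatorname{diam}A.\tag{4}$$

Since $|\lambda|^2\le\max_i\lambda_i$, comparison with a vertex of largest weight gives

$$d(z_A(\lambda))\le(1-|\lambda|^2)\operatorname{diam}A.$$

Furthermore, $\sum_i\lambda_i(e_i-\lambda)=0$ and $\sum_i\lambda_i|e_i-\lambda|^2=1-|\lambda|^2$. For $s\in[0,1]$ we therefore have

$$\begin{aligned}\sum_i\lambda_i\psi_A\big(\lambda+s(e_i-\lambda)\big)&=\psi_A(\lambda)-c_As^2(1-|\lambda|^2)\\&\le\psi_A(\lambda)-\tfrac12a\theta s^2d(z_A(\lambda)).\end{aligned}\tag{5}$$

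Let $\omega(t)=bt$ if $b<\infty$, and $\omega(t)=at+\sqrt t$ if $b=\infty$. Define

$$f(u)=\min\Big\{\omega(d(u)),\ \inf_{A\in\mathcal A,\ \lambda}\big[\psi_A(\lambda)+\omega(\|u-z_A(\lambda)\|)\big]\Big\}.\tag{6}$$

Since $\omega$ is increasing and subadditive, $|f(u)-f(v)|\le\omega(\|u-v\|)$. This gives the continuity assertions.

*Step 2: the modulus.* From $\omega(t)\ge at$ and $\psi_A(\lambda)\ge a\,d(z_A(\lambda))$ we obtain $a\,d\le f\le\omega\circ d$. Thus $[f\le0]=S$ and $\operatorname{Er}f(\bar x)\ge a$. Each $\operatorname{co}A$ contains a point $z=z_A(\lambda)$ with $0<\psi_A(\lambda)=a\,d(z)$, and at that point $f(z)=a\,d(z)$. Hence $\operatorname{Er}f(\bar x)=a$.

*Step 3: locating small subgradients.* Fix $a<M<M'<b$, and choose $\delta>0$ with $\omega(t)\ge M't$ on $[0,\delta]$. Suppose that

$$0<d(x)\le\delta,\qquad x^*\in\partial^\diamond_{\varepsilon,d(x)}f(x),\qquad\|x^*\|+\varepsilon\le M.\tag{7}$$

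By Lemma 2.1 (i), $f(x)\le Md(x)<\omega(d(x))$. So $f(x)$ equals the infimum in (6). Take a minimizing sequence $(A_j,\lambda^j)$, and write

$$z_j=z_{A_j}(\lambda^j),\qquad\psi_j=\psi_{A_j}(\lambda^j),\qquad t_j=\|x-z_j\|.$$

For large $j$ we have $\omega(t_j)<\omega(d(x))$, that is, $t_j<d(x)$. Then (6) and (2) give $\psi_j\ge f(z_j)\ge f(x)-Mt_j$. Consequently,

$$(M'-M)t_j\le\psi_j+\omega(t_j)-f(x)\to0.$$

Thus $z_j\to x$ and $\psi_j\to f(x)$.

*Step 4: excluding them.* Put $s=a\theta/(4M)\in(0,1)$. For large $j$ we have $\psi_j\le2Md(x)$, and (4) yields $s\operatorname{diam}A_j\le d(x)$. Fix such a $j$, and write $A_j=\{p_1,\dots,p_m\}$ and $\lambda=\lambda^j$.

The points $u_i=x+s(p_i-z_j)$ lie in $B_{d(x)}(x)$ and satisfy $\sum_i\lambda_iu_i=x$. Averaging (2) gives

$$\sum_i\lambda_if(u_i)\ge f(x)-\varepsilon d(x).$$

On the other hand, $u_i-z_{A_j}(\lambda+s(e_i-\lambda))=x-z_j$. By (6) and (5),

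$$\sum_i\lambda_if(u_i)\le\psi_j+\omega(t_j)-\tfrac12a\theta s^2d(z_j).$$

Combining the two inequalities and letting $j\to\infty$, we obtain $\varepsilon\ge a\theta s^2/2$.

This bound does not depend on $x$. Hence (7) is impossible for small $\varepsilon$, and $\overline{|\partial f|}^\diamond(\bar x)\ge M$. It remains to let $M\uparrow b$. $\square$

**Corollary 3.1.** *The following assertions are equivalent.*

*(a) $S$ is asymptotically convex at $\bar x$.*

*(b) $\operatorname{Er}f(\bar x)=\overline{|\partial f_+|}^\diamond(\bar x)$ for every lower semicontinuous $f$ with $f(\bar x)=0$ and $[f\le0]=S$.*

*(c) There is $\kappa>0$ such that $\overline{|\partial f|}^\diamond(\bar x)\le\kappa\operatorname{Er}f(\bar x)$ for every nonnegative Lipschitz $f$ with zero set $S$.*

Condition AC clearly holds if $S$ is convex or if $\bar x$ is isolated in $S$. In particular, (1) holds in [10, Examples 3.2 and 3.3], where the strict outer slope misses the error bound altogether.

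Two standard regularity properties also lead to AC. They are subsmoothness [2] and super-regularity [14]:

**SS.** For every $\varepsilon>0$, one has $\langle p^*,q-p\rangle\le\varepsilon\|q-p\|$ for all $p,q\in S$ near $\bar x$ and all unit Clarke normals $p^*$ to $S$ at $p$.

**SR.** The same requirement holds for unit Fréchet normals.

We use the approximate projection theorem of Zheng and Ng [20] in the following form. For each $z\notin S$ there are $p\in S$ and a unit Clarke normal $p^*$ to $S$ at $p$ such that

$$\tfrac12\|z-p\|\le\min\{d(z),\langle p^*,z-p\rangle\}.\tag{8}$$

If $X$ is Asplund, they can be chosen so that $p^*$ is a Fréchet normal.

**Proposition 3.1.** *SS implies AC. If $X$ is Asplund, then SR implies AC.*

*Proof.* Fix $\varepsilon>0$. Let $A\subset S$ be finite, let $z\in\operatorname{co}A\setminus S$, and take $p,p^*$ from (8). Then $\|z-p\|\le2\operatorname{diam}A$, so $p$ is close to $\bar x$ when $A$ is. For such $A$,

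$$\tfrac12d(z)\le\langle p^*,z-p\rangle\le\varepsilon\max_{q\in A}\|q-p\|\le3\varepsilon\operatorname{diam}A.\qquad\square$$

## 4 The Role of the Space

This section examines how the geometry of $X$ affects the possible values of the slope and the verification of AC.

### 4.1 Asplund spaces

A uniform subgradient must support $f$ on a ball of prescribed size, so its existence is not automatic even for Lipschitz functions.

**Theorem 4.1.** *(i). Let $X$ be Asplund, let $f$ be admissible and $l$-Lipschitz near $\bar x$, and let $\bar x\in\operatorname{bd}[f\le0]$. Then $\overline{|\partial f|}^\diamond(\bar x)\le l$.*

*(ii). If $X$ is not Asplund, there are a Lipschitz function $f$ and a point $\bar x\in\operatorname{bd}[f\le0]$ with $\overline{|\partial f|}^\diamond(\bar x)=\infty$.*

*Proof.* (i) By Corollary 2.1, it suffices to prove $\operatorname{Er}_Rf(\bar x)\le l$ for each $R>1$. By (8), there are points $p\in S=[f\le0]$ arbitrarily close to $\bar x$ that carry a unit Fréchet normal $p^*$. Fix $\eta\in(0,1/2)$ and a unit vector $v$ with $\langle p^*,v\rangle>1-\eta$, and put $x_t=p+tv$.

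For small $t>0$, every $q\in S\cap B_{(R+1)t}(p)$ satisfies $\langle p^*,q-p\rangle\le\eta t$. Hence

$$\langle p^*,x_t-q\rangle\ge(1-2\eta)t\quad\text{for all }q\in\operatorname{co}(S\cap B_{(R+1)t}(p)).$$

In particular, $x_t\notin S$. Since $d(x_t)\le t$, we also get $d_R(x_t)\ge(1-2\eta)t$. Together with $f(x_t)\le lt$, this gives $\operatorname{Er}_Rf(\bar x)\le l/(1-2\eta)$. Let $\eta\downarrow0$.

(ii) A non-Asplund space has an equivalent rough norm $|\cdot|$ (see [18, Section 2.2]). This means that, for some $\vartheta>0$,

$$\limsup_{h\to0}\frac{|x+h|+|x-h|-2|x|}{\|h\|}\ge\vartheta\qquad(x\in X).$$

Take $f=1-|\cdot|$ and $|\bar x|=1$. Adding the inequalities (2) for $u=x\pm h$ shows that $\partial^\diamond_{\varepsilon,\alpha}f(x)=\emptyset$ whenever $\alpha>0$ and $\varepsilon<\vartheta/2$. $\square$

In Asplund spaces we can now list all possible pairs of values.

**Corollary 4.1.** *Let $X$ be Asplund, let $S$ be closed, and let $\bar x\in\operatorname{bd}S$. As $f$ ranges over the admissible functions with $[f\le0]=S$, the pairs $(\operatorname{Er}f(\bar x),\overline{|\partial f|}^\diamond(\bar x))$ form the set*

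$$\begin{cases}\{(a,a):0\le a\le\infty\},&\text{if AC holds},\\ \{(0,0)\}\cup\{(a,b):0<a\le b\le\infty\},&\text{otherwise}.\end{cases}$$

*Proof.* Corollary 2.1 and Theorem 3.1 (i) exclude all other pairs. By Corollary 2.1 and Theorem 4.1 (i), the functions $d^2$, $a\,d$ with $0<a<\infty$, and $\sqrt d$ give the diagonal. Theorems 3.1 (ii) and 4.1 (i) give the remaining pairs. $\square$

### 4.2 Midpoint criterion

Condition AC implies the following simpler one, which is related to the modulus of nonconvexity of [4].

**MC.** For every $\varepsilon>0$, one has $d\big(\frac{p+q}2\big)\le\varepsilon\|p-q\|$ for all $p,q\in S$ near $\bar x$.

To verify MC in examples we use an elementary estimate. Let $\varphi$ be continuous on $[0,T]$ and $C^2$ on $(0,T]$, with $|t\varphi''(t)|\le\kappa$. Then

$$\Big|\varphi\Big(\frac{t+t'}2\Big)-\frac{\varphi(t)+\varphi(t')}2\Big|\le\frac\kappa2|t-t'|\qquad(t,t'\in[0,T]).\tag{9}$$

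Indeed, the second difference with center $m$ and step $h<m$ equals $\int_{-h}^h(h-|\tau|)\varphi''(m+\tau)\,d\tau$, and $h-|\tau|\le m+\tau$. The case $h=m$ follows by continuity.

**Theorem 4.2.** *MC implies AC for all closed sets $S\subset X$ and all $\bar x\in\operatorname{bd}S$ if and only if $X$ has Rademacher type $r$ for some $r>1$.*

*Proof.* Suppose that $X$ has type $r>1$. By Maurey's sampling argument (cf. [6, 9]), there is a constant $C$ with the following property. For every finite $A$ and every $N$, each point of $\operatorname{co}A$ lies within $CN^{1/r-1}\operatorname{diam}A$ of a mean of $N$ points of $A$, repetitions allowed.

Assume MC. Let finite sets $A_k\subset S$ shrink to $\bar x$, with $L_k=\operatorname{diam}A_k>0$. Let $h_m(k)$ be the maximum of $d$ over the means of $2^m$ points of $A_k$. We show by induction that $h_m(k)=o(L_k)$ for each fixed $m$.

Clearly $h_0(k)=0$. A mean of $2^{m+1}$ points is the midpoint of two means of $2^m$ points. These lie within $o(L_k)$ of points $p,q\in S$, which tend to $\bar x$ and eventually satisfy $\|p-q\|\le2L_k$. Thus MC gives $h_{m+1}(k)=o(L_k)$. Consequently,

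$$\limsup_{k\to\infty}\frac1{L_k}\max_{\operatorname{co}A_k}d\le C\,2^{m(1/r-1)}\quad\text{for every }m,$$

and AC holds.

Now suppose that $X$ has no type $r>1$. The same is true of its closed subspaces of finite codimension. By Pisier's theorem [19], each of them contains 2-isomorphic copies of $\ell_1^n$ for all $n$. Mazur's construction of finite-dimensional decompositions therefore yields unit vectors $e$ and $e_{n,i}$ ($n\ge2$, $1\le i\le n$) and a constant $K$ with the following property. Each $y$ in their closed span $Y$ has a unique expansion

$$y=\tau(y)e+\sum_{n\ge2}\sum_{i=1}^nt_{n,i}(y)e_{n,i},\qquad|\tau(y)|\le K\|y\|,\quad\|t_n(y)\|_1\le K\|y\|,$$

where $t_n(y)=(t_{n,i}(y))_{i\le n}$.

For $t\in\mathbb R^n_+$ let $H(t)=\sum_it_i\log(\|t\|_1/t_i)$, with zero terms when $t_i=0$. All terms are nonnegative, and $H(t)\le\|t\|_1\log n$. The function $\|t\|_1\log\|t\|_1$ is convex on $\mathbb R^n_+$. Applying (9) to $-s\log s$ in each coordinate, we obtain

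$$H\Big(\frac{t+t'}2\Big)\le\frac{H(t)+H(t')}2+\frac12\|t-t'\|_1.\tag{10}$$

Take $\bar x=0$ and the closed set

$$S=\Big\{y\in Y:\ t_n(y)\in\mathbb R^n_+,\ \ \frac{H(t_n(y))}{\log n}\le\tau(y)+\frac1n\ \text{ for all }n\ge2\Big\}.$$

Fix $N\ge2$, and let $w$ be the midpoint of $p,q\in S\cap B_{1/(2KN)}(0)$. For $n\le N$, the point $w$ satisfies the $n$th inequality, because $\|t_n(w)\|_1$ and $|\tau(w)|$ are at most $1/(2N)$. For $n>N$, by (10), it violates that inequality by at most $\gamma=K\|p-q\|/(2\log N)$. Hence $w+\gamma e\in S$, and MC holds.

Put $\rho=n^{-1/2}$, and let $z_n$ be the mean of the points $\rho e_{n,1},\dots,\rho e_{n,n}\in S$. If AC held, there would be $y_n\in S$ with $\|y_n-z_n\|=o(\rho)$. For large $n$, the vector $t=t_n(y_n)$ would satisfy $\|t\|_1\ge\rho/2$, and at least $n/2$ of its coordinates would lie in $[\rho/(2n),2\rho/n]$. This gives $H(t)\ge\frac\rho4\log\frac n4$. But $H(t)/\log n\le\tau(y_n)+1/n=o(\rho)$, a contradiction. So AC fails, and in particular $0\in\operatorname{bd}S$. $\square$

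**Remark 4.1.** At a fixed scale, the link between type and approximation of convex hulls is due to Bruck [6] and Casini and Papini [7]. Entropy functions and finite-dimensional decompositions are used for counterexamples by Dilworth, Howard and Roberts [9]. Theorem 4.2 adapts these ideas to a condition imposed at all small scales.

## 5 Finite Dimensional Case

In this section $X=\mathbb R^n$ with the Euclidean norm. Every continuous function vanishing at $\bar x$ is then admissible, and MC is equivalent to AC.

The *uniform limiting subdifferential* [10] and the *limiting outer subdifferential* [12] are

$$\overline\partial^\diamond f(\bar x)=\operatorname*{Lim\,sup}_{x\to\bar x,\ f(x)\downarrow0,\ \varepsilon\downarrow0}\partial^\diamond_{\varepsilon,d(x)}f(x),\qquad\overline\partial^>f(\bar x)=\operatorname*{Lim\,sup}_{x\to\bar x,\ f(x)\downarrow0}\partial f(x),$$

where $\partial$ is the Fréchet subdifferential. Both sets are closed, and $\overline{|\partial f|}^\diamond(\bar x)=d(0,\overline\partial^\diamond f(\bar x))$ [10, Proposition 5.2]. Theorem 3.1 has a consequence for ordinary subgradients as well.

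**Corollary 5.1.** *Let $f$ be admissible and let $[f\le0]$ satisfy MC at its boundary point $\bar x$. Then*

$$\operatorname{Er}f(\bar x)=d(0,\overline\partial^\diamond f(\bar x)).\tag{11}$$

*If the modulus is finite, it is the norm of some element of $\overline\partial^>f(\bar x)$.*

*Proof.* Formula (11) follows from Theorems 3.1 and 4.2. If $x\notin S$ and $x^*\in\partial^\diamond_{\varepsilon,d(x)}f(x)$ with $\varepsilon>0$, then $x$ locally minimizes $f-x^*+\varepsilon\|\cdot-x\|$. By the fuzzy sum rule [18, Theorem 2.33], there are pairs $(x',f(x'))$ arbitrarily close to $(x,f(x))$ with $d(x^*,\partial f(x'))\le2\varepsilon$. Hence $\overline\partial^\diamond f(\bar x)\subset\overline\partial^>f(\bar x)$, and an element of least norm in the former set is as required. $\square$

The last assertion can fail without MC. In Example 2.1 the modulus is $2$, while $\overline\partial^>f(0)=\{(1,1),(b,0),(0,b)\}$.

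For semialgebraic sets, exactness reduces to the regularity property used in the theory of alternating projections [14].

**Theorem 5.1.** *Let $S\subset\mathbb R^n$ be closed and semialgebraic, and let $\bar x\in\operatorname{bd}S$. The following assertions are equivalent.*

*(a) $S$ is super-regular at $\bar x$.*

*(b) $S$ is asymptotically convex at $\bar x$.*

*(c) Formula (11) holds for every continuous $f$ with $[f\le0]=S$.*

*(d) Formula (11) holds for every semialgebraic Lipschitz $f$ with $[f\le0]=S$.*

*Proof.* Proposition 3.1 and Corollary 5.1 give (a) $\Rightarrow$ (b) $\Rightarrow$ (c). The implication (c) $\Rightarrow$ (d) is trivial.

(d) $\Rightarrow$ (b). If AC fails, so does MC. For a suitable $\theta$, we may then take for $\mathcal A$ in the proof of Theorem 3.1 the family of all pairs $\{p,q\}\subset S$ with $d(\frac{p+q}2)\ge\theta\|p-q\|>0$. With $a=1$ and $b=2$, the Lipschitz function (6) is semialgebraic by the Tarski–Seidenberg theorem. It violates (11).

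(b) $\Rightarrow$ (a). Suppose that SR fails. For $\theta>0$, consider the semialgebraic set of quadruples $(p,q,v,r)$ satisfying $p,q\in S$, $\|v\|=1$, $0<r<\|q-p\|$ and

$$\langle v,q-p\rangle\ge2\theta\|q-p\|,\qquad\langle v,u-p\rangle\le\theta\|u-p\|\quad(u\in S\cap B_r(p)).\tag{12}$$

For some $\theta$, its closure contains a point $(\bar x,\bar x,\bar v,0)$. The curve selection lemma [5] gives a semialgebraic curve $s\mapsto(p(s),q(s),v(s),r(s))$ in this set that tends to that point as $s\downarrow0$.

Let $\mu(s)$ be the supremum of $d(\frac{u+w}2)/\|u-w\|$ over distinct points $u,w\in S\cap B_{\|q(s)-p(s)\|}(p(s))$. This function is semialgebraic, and it tends to $0$ by (b). As $s\downarrow0$, a semialgebraic function is either identically zero or asymptotic to a nonzero multiple of a power of $s$ [5]. Therefore

$$\mu(s)\log\frac1{r(s)}\to0.\tag{13}$$

Fix $s$ so small that $\mu\le1/4$ and $\|q-p\|\le1$. Put $q_0=q$, and let $q_{k+1}$ be a point of $S$ nearest to $(p+q_k)/2$. With $w_k=q_k-p$, induction gives

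$$\|w_{k+1}-\tfrac12w_k\|\le\mu\|w_k\|,\qquad\tfrac14\|w_k\|\le\|w_{k+1}\|\le\tfrac34\|w_k\|.$$

Hence consecutive unit vectors $w_k/\|w_k\|$ differ by at most $4\mu$. For $m=\lceil\log(1/r)/\log(4/3)\rceil$ we have $q_m\in B_r(p)$. By (12),

$$\theta\le\Big\langle v,\frac{w_0}{\|w_0\|}-\frac{w_m}{\|w_m\|}\Big\rangle\le4m\mu.$$

By (13), the right-hand side tends to $0$ as $s\downarrow0$, a contradiction. $\square$

Clarke regularity of $S$ is neither sufficient nor necessary for exactness.

**Example 5.1.** The set $\{x\in\mathbb R^2:|x_2|=x_1^2\}$ is Clarke regular everywhere but is not super-regular at $0$ [15, Example 3.7]. By Theorem 5.1, some semialgebraic Lipschitz function defining it violates (11).

**Example 5.2.** Let $S$ be the graph of $\varphi(t)=t\sin\log\log(1/t)$ on $[0,1/3]$, with $\varphi(0)=0$. Since $t\varphi''(t)\to0$ as $t\downarrow0$, estimate (9) gives MC at the origin. Thus (11) holds for every admissible function defining $S$.

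The derivative $\varphi'$ has zeros accumulating at $0$, so $(0,1)$ is a limiting normal to $S$ at the origin. It is not a Fréchet normal there, because $\limsup_{t\downarrow0}\varphi(t)/t=1$. Hence $S$ is not Clarke regular at the origin.

Theorem 5.1 does not extend to arbitrary o-minimal structures.

**Example 5.3.** Let $S$ be the graph of $\varphi(s,t)=t^{1+s}$ on $[0,1]^2$. It is definable in the real exponential field. We have $|\partial_s\varphi|\le t|\log t|$ and $|t\,\partial_t^2\varphi|\le2s$.

Take two points of $S$ near the origin, with first coordinates $s$ and $s'$. Replacing $s$ and $s'$ by their mean changes the values of $\varphi$ by $o(|s-s'|)$. Applying (9) in the variable $t$ then gives MC at the origin.

However, $v=(0,0,1)$ is a Fréchet normal at $p=(s,0,0)$ for every $s\in(0,1)$. For $q=(s,s,s^{1+s})$ we have $\langle v,q-p\rangle/\|q-p\|\to1/\sqrt2$ as $s\downarrow0$. Thus SR fails.

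Figure 1 collects the implications.

$$\begin{array}{ccccc}&&\text{SS}&&\\&&\Downarrow&&\\ \text{SR}&\underset{\text{semialgebraic}}{\overset{\text{Asplund}}{\rightleftarrows}}&\text{AC}&\underset{\text{type }>1}{\overset{\text{always}}{\rightleftarrows}}&\text{MC}\\&&\Updownarrow&&\\&&(1)\text{ for all admissible }f\text{ defining }S&&\end{array}$$

Figure 1: Criteria for exactness. Upper labels refer to the rightward arrows and lower labels to the leftward ones.

## References

[1] Attali, D., Lieutier, A., Salinas, D.: Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. Comput. Geom. **46**, 448–465 (2013)

[2] Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Amer. Math. Soc. **357**, 1275–1301 (2005)

[3] Azé, D., Corvellec, J.N.: Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. **10**, 409–425 (2004)

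[4] Balashov, M.V., Repovš, D.: Weakly convex sets and modulus of nonconvexity. arXiv:1007.0162 (2010)

[5] Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer, Berlin (1998)

[6] Bruck, R.E.: On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. Israel J. Math. **38**, 304–314 (1981)

[7] Casini, E., Papini, P.L.: A counterexample to the infinity version of the Hyers and Ulam stability theorem. Proc. Amer. Math. Soc. **118**, 885–890 (1993)

[8] Cuong, N.D., Kruger, A.Y.: Error bounds revisited. Optimization **71** (2022). arXiv:2012.03941

[9] Dilworth, S.J., Howard, R., Roberts, J.W.: On the size of approximately convex sets in normed spaces. Studia Math. **140** (2000). arXiv:math/9908086

[10] Fabian, M.J., Henrion, R., Kruger, A.Y., Outrata, J.V.: Error bounds: necessary and sufficient conditions. Set-Valued Var. Anal. **18**, 121–149 (2010). WIAS Preprint 1477. Correction posted on Optimization Online, August 5, 2010

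[11] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Research Nat. Bur. Standards **49**, 263–265 (1952)

[12] Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)

[13] Kruger, A.Y.: Error bounds and metric subregularity. Optimization **64**, 49–79 (2015). arXiv:1405.1130

[14] Lewis, A.S., Luke, D.R., Malick, J.: Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. **9**, 485–513 (2009)

[15] Lewis, A.S., Nicolae, A., Tian, T.: Local geometry of feasible regions via smooth paths. arXiv:2408.06984 (2024)

[16] Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. **171** (2018). arXiv:1608.03360

[17] Michael, E.: Paraconvex sets. Math. Scand. **7** (1959)

[18] Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006)

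[19] Pisier, G.: Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. C. R. Acad. Sci. Paris Sér. A **277**, 991–994 (1973)

[20] Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in Banach spaces. SIAM J. Optim. **19**, 62–76 (2008)
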